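# Tuning-Free Private Optimization by Clipping at Inference Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal algorithms for differentially private stochastic convex optimization must be told the scale of the gradients and the distance to optimality. We show that neither is needed when the objective is a loss applied to a model, and the model output may be clipped at inference time. Our $(\varepsilon,\delta)$-private method receives no upper or lower bound on either parameter. In dimension $d\ge\ln(1/\delta)$ it matches the known-parameter rate up to a constant factor, simultaneously for Lipschitz losses and for heavy-tailed losses of every moment order $k\ge2$. In lower dimension it pays one additional term, which we prove necessary. Without clipping, no algorithm that lacks such bounds improves on the trivial guarantee by more than a constant factor.

## 1 Introduction

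We consider learning a model $m$ under a loss $h$,

$$\operatorname*{minimize}_{x\in\mathcal X\subseteq\mathbb R^d}\ F(x):=\mathbb E_{s\sim\mathcal P}\big[h(m(x;s);s)\big],\tag{1}$$

from $N$ samples and subject to $(\varepsilon,\delta)$-differential privacy (DP). Suppose that the sample objectives are convex, that their Lipschitz constants have $k$-th moment $G_k^k$, and that the optimum lies at distance $D_\star$ from the initial point. When these parameters are known, private algorithms [BFTT19, ALT24] attain an optimality gap of order

$$D_\star\left(\frac{G_2}{\sqrt N}+G_k\Big(\frac{\sqrt{d\ln(1/\delta)}}{N\varepsilon}\Big)^{1-1/k}\right).\tag{2}$$

The parameters determine the gradient clipping threshold, the noise level and the step size. They are rarely known, and privacy restricts how we may inspect the data to find them. Can a private algorithm attain (2) with no information about $k$, $G_k$ or $D_\star$? To our knowledge this question was open, even for Lipschitz losses ($k=\infty$).

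Two impossibility results stand in the way. First, Carmon and Hinder [CH24] show that rare samples impose a polynomial price on adapting to both parameters, even without privacy. Kreisler, Carmon and Hinder [KCH26] avoid this price by clipping the learned model's output around the output of the initial model. Their sample-optimal method selects a Lipschitz estimate and a search radius, each of which must fall between two unknown endpoints. Here the second result applies: no private algorithm can find a point between the smallest and largest of its inputs on an infinite ordered domain [BNSV15].

### Our contributions

We answer the question affirmatively, using the inference-time clipping of [KCH26]. Our main observation is that the algorithm never needs an interior point. It only needs the *largest dyadic scale at which something substantial happens*. For the Lipschitz constant, this is the largest scale that holds many samples. For the radius, it is the largest scale at which the marginal benefit of enlarging the search ball drops sharply. Few scales can be substantial, so we can find the largest one privately among infinitely many. The cost of ignoring the scales above it is a geometric sum.

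The resulting method (Theorem 1) takes only the data, $\varepsilon$, $\delta$ and a confidence level. For $\delta\le1/N$ and constant confidence, its gap is

$$O\left(D_\star\left(\frac{G_2}{\sqrt N}+G_k\Big(\frac{\sqrt{d\ln(1/\delta)}+\ln(1/\delta)}{N\varepsilon}\Big)^{1-1/k}\right)\right)\quad\text{for all }k\in[2,\infty].\tag{3}$$

For $d\ge\ln(1/\delta)$ this is (2). If the Lipschitz constant and the distance are known up to factors $\ell$ and $\rho$, the additional $\ln(1/\delta)$ improves to $\min\{\ln(1/\delta),\ln\ln(e\ell\rho)\}$. The method then runs in polynomial time and also covers pure privacy.

The same idea gives private model selection with unbounded validation losses, for models that need not be convex (Proposition 1).

We also prove two lower bounds. An algorithm that returns unclipped weights pays a price linear in $\min\{\ell,\rho\}/(N\varepsilon)$ (Proposition 2). The additional $\ln(1/\delta)$ in (3) is necessary however the algorithm forms its predictions (Proposition 3).

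### Paper outline

Section 2 reviews related work and Section 3 sets up notation. Section 4 develops private scale selection and applies it to model selection. Section 5 presents the optimization method, and Section 6 the lower bounds. The appendices contain the remaining proofs.

## 2 Related Work

**Private optimization with known parameters.** Bassily et al. [BFTT19] obtain (2) for $k=\infty$, where it is minimax optimal in the usual range of $\delta$ [BST14, SU16]. Lowy and Razaviyayn [LR23] and Asi, Liu and Tian [ALT24] study finite $k$. The sharpest bound of [ALT24] assumes, as we do, that each sample's Lipschitz constant can be computed. Lowy treats heavy tails under pure privacy [Low26a] and user-level privacy [Low26b]. As far as we know, all of these methods take the gradient scale and a distance bound as input.

**Private tuning.** Liu and Talwar [LT19] and Papernot and Steinke [PS22] select the best of many private runs at little privacy cost, provided that each run releases a private score. Andrew et al. [ATMR21] adapt the gradient clipping threshold by tracking a quantile. Arora et al. [ABGMU22] adapt to the norm of the optimum for generalized linear models with a known feature bound. Jun and Orabona [JO19] adapt to it under local privacy with a known gradient bound. Any combination of these techniques that returns only a weight vector is subject to Proposition 2.

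**Private scale estimation.** Dyadic histograms for an unknown scale appear in Karwa and Vadhan [KV18]. Restricting a private choice to the few candidates of positive score is an idea of Beimel, Nissim and Stemmer [BNS13]. For sums and means, [AKMV19, HLY21, DY23] choose a truncation level that balances bias against privacy noise. These ideas underlie our choice of the clipping level. The choice of the radius needs a new statistic, since a minimizer is not a per-sample quantity.

**Parameter-free optimization.** The closest work is [KCH26], which does not consider privacy. We take two ideas from it: clipping the output around a reference model, and paying for an oversized radius with the decrease in the objective that such a radius implies. Our Lemma 5 is a variant of Lemma 2 of Lawrence et al. [LKBCH25], stated for optimal values rather than for norms of regularized minimizers. Proposition 2 adapts the rare-sample construction of [CH24].

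## 3 Notation

**The problem.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex and contains the initial point, which we take to be $0$. We use the Euclidean norm on $\mathbb R^d$ and write $\mathcal X_r:=\{x\in\mathcal X:\|x\|\le r\}$. The model takes values in a normed space. For every possible sample $s$:

- $h(\cdot;s)$ is $1$-Lipschitz;
- $m(\cdot;s)$ is $L(s)$-Lipschitz on $\mathbb R^d$, where the algorithm can compute $L(s)<\infty$;
- $f(x;s):=h(m(x;s);s)$ is convex in $x\in\mathbb R^d$.

For a linear model, $L(s)$ is the norm of the feature vector. We write $\|W\|_k:=(\mathbb E|W|^k)^{1/k}$, $G_k:=\|L\|_k$ and $L_\star:=G_\infty$. We assume that $f(0;s)$ is integrable, that $G_2<\infty$, and that $F$ has a minimizer $x_\star$ over $\mathcal X$. Let $D_\star:=\|x_\star\|$.

The clipped model $m_c(x;s)$ is the radial projection of $m(x;s)$ onto the ball of radius $c$ around $m(0;s)$. Let $f_c(x;s):=h(m_c(x;s);s)$ and $F_c(x):=\mathbb Ef_c(x;s)$.

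**Tails.** For a random variable $W\ge0$ and $\alpha>0$, define

$$T_W(\alpha):=\inf_{u\ge0}\{\alpha u+\mathbb E(W-u)_+\}.$$

The definition gives $T_W(\alpha)\ge\min\{\alpha,1\}\mathbb EW$, and $T_W(A\alpha)\le AT_W(\alpha)$ for $A\ge1$. Choosing $u=\|W\|_k\alpha^{-1/k}$ gives

$$T_W(\alpha)\le2\|W\|_k\,\alpha^{1-1/k}.\tag{4}$$

**Privacy.** Two datasets are neighbors if they differ in one entry. The sensitivity of a statistic is its largest change between neighbors. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(A(S)\in E)\le e^\varepsilon\mathbb P(A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

Throughout, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$. We split the data into four batches of size $n:=\lfloor N/4\rfloor\ge1$. Adaptively chosen $(\varepsilon,\delta)$-DP steps on disjoint batches are jointly $(\varepsilon,\delta)$-DP.

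**Prior knowledge and confidence.** Our algorithms accept ranges $[\underline\ell,\overline\ell]$ for the Lipschitz constant and $[\underline\rho,\overline\rho]$ for the distance. Lower endpoints are integer powers of two or $0$, and upper endpoints are integer powers of two or $\infty$. The ranges $[0,\infty]$ express no knowledge. Let $\ell:=\overline\ell/\underline\ell$, $\rho:=\overline\rho/\underline\rho$ and $\overline D:=\max\{D_\star,\underline\rho\}$. For a confidence level $\beta\in(0,1/15)$, set

$$b:=\ln\frac1\beta,\qquad\sigma:=\sqrt{\frac bn},\qquad M:=\min\Big\{1+\log_2(\ell\rho),\ \frac n\delta\Big\},\qquad\kappa:=\frac8\varepsilon\ln\frac{16M}\beta.$$

We require $M<\infty$, which always holds when $\delta>0$. Note that

$$\alpha\ge2\kappa/n\quad\Longrightarrow\quad\sigma^2\le b/(n\varepsilon)\le\alpha/16.\tag{5}$$

We use the convention $2^{-\infty}=0$, and $O(\cdot)$ hides only universal constants.

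## 4 A private method for selecting an unknown scale

### 4.1 The privacy tools that we build on

We use two published results.

*AboveThreshold* [DR14, Theorem 3.23]. Fix a threshold $\kappa$ and a list of statistics $q_z$ of sensitivity at most $1$. Draw independent $\nu\sim\mathrm{Lap}(2/\varepsilon)$ and $\nu_z\sim\mathrm{Lap}(4/\varepsilon)$. Reporting the first $z$ in the list with $q_z+\nu_z\ge\kappa+\nu$, or that there is none, is $\varepsilon$-DP.

*Random stopping* [LT19, Theorem 3.2]. Run an $\varepsilon$-DP algorithm with totally ordered outputs repeatedly on the same data, stopping after each run with a fixed probability. Reporting the best output is $3\varepsilon$-DP.

### 4.2 Our scale selection algorithm

Let $Z\subseteq\mathbb Z$ satisfy $\min\{|Z|,n/\delta\}\le M$. We call scores $(q_z)_{z\in Z}$ *admissible* if each has sensitivity at most $1$ and, on every batch, at most $n$ of them are positive.

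> **Algorithm 1:** $\mathrm{Top}(Z,q)$
>
> 1. If $|Z|\le M$, list all of $Z$. Otherwise list only $\{z\in Z:q_z>0\}$.
> 2. Run AboveThreshold with threshold $\kappa$ on the list, in decreasing order of $z$.
> 3. Return the reported index $\hat z$, or $\hat z=-\infty$ if there is none.

**Lemma 1.** *For admissible scores the following hold.*

1. *For every pair of neighbors there is an $\varepsilon$-DP algorithm whose output law, on each of the two, is within total variation $\beta\delta/8$ of that of $\mathrm{Top}$. In particular, $\mathrm{Top}$ is $(\varepsilon,\delta)$-DP.*
2. *With probability at least $1-\beta$, every $z\in Z$ with $z>\hat z$ has $q_z\le2\kappa$, and $q_{\hat z}>0$ if $\hat z$ is finite.*

We define two subroutines, each run on one batch.

- $\mathrm{Level}(W,\alpha)$ applies to a function $W(s)\ge0$. Let $N_z$ count the samples with $2^{z-1}<W\le2^z$. Run $\mathrm{Top}$ on $Z=\{z:\underline\ell<2^z\le\overline\ell\}$ with the admissible scores $N_z-\alpha n$. Return $\max\{2^{\hat z},\underline\ell\}$.
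- $\mathrm{Mean}(W,\alpha)$ applies to a function $W(s)\in[0,1]$. Let $\hat w$ be its empirical mean plus $\mathrm{Lap}(2/(n\varepsilon))$ noise. Return $\max\{2\hat w,0\}+\alpha$. This is $(\varepsilon/2)$-DP.

**Lemma 2.** *Let $\alpha\ge2\kappa/n$, and let $W$ be integrable with $0\le W\le\overline\ell$ almost surely. With probability at least $1-3\beta$, the value $C=\mathrm{Level}(W,\alpha)$ satisfies*

$$\alpha C+\mathbb E\big[W\mathbf 1_{\{W>C\}}\big]\le O\big(T_W(\alpha)\big)+\alpha\underline\ell.$$

The level $C$ need not approximate any quantile of $W$, and all the samples may exceed it. The lemma holds because the samples above $C$ are spread thinly over geometrically growing scales.

**Lemma 3.** *Let $\alpha\ge2\kappa/n$ and $W\in[0,1]$. With probability at least $1-3\beta$, we have $\mathbb EW\le\mathrm{Mean}(W,\alpha)\le4\mathbb EW+2\alpha$.*

Appendix B proves all three lemmas.

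### 4.3 Warm-up: private model selection

An unbounded validation loss has unbounded sensitivity. Clipping only the validation loss restores privacy, but the score then says little about the model that we deploy. Clipping the model output bounds the sensitivity and keeps the score unbiased for the deployed model. In this subsection we need neither convexity nor a Lipschitz model.

**Proposition 1.** *Let $\delta>0$ and fix candidates $x_1,\dots,x_K$. Suppose that each $\Delta_g(s):=\|m(x_g;s)-m(0;s)\|$ is square integrable. There is a $(3\varepsilon,\delta)$-DP algorithm, using no bound on the $\Delta_g$, that returns a candidate $x$ and a level $c$ such that, with probability at least $1-9\beta$,*

$$F_c(x)\le\min_{g\le K}\left[F(x_g)+O\left(\|\Delta_g\|_2\sqrt{\frac{\ln(K/\beta)}n}+T_{\Delta_g}\Big(\frac{\ln(Kn/(\beta\delta))}{n\varepsilon}\Big)\right)\right].$$

*Proof.* Use the ranges $[0,\infty]$, compute $b,\sigma,\kappa$ with $\beta':=\beta^2/K$ in place of $\beta$, and let $\alpha=2\kappa/n$. A *trial* draws $g$ uniformly and sets $c=\mathrm{Level}(\Delta_g,\alpha)$ on batch 1. If $c=0$, its score is $U=0$. Otherwise it computes $\bar v=\mathrm{Mean}(\min\{1,\Delta_g^2/c^2\},\alpha)$ on batch 2. It then sets $w=4c(\sqrt{\bar v}\sigma+\alpha)$ and computes on batch 3

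$$U=\frac1n\sum_s\big(f_c(x_g;s)-f(0;s)\big)+\mathrm{Lap}\Big(\frac{2c}{n\varepsilon}\Big)+w.$$

We repeat trials, stopping after each with probability $\beta/K$. We return the pair $(x_g,c)$ of smallest score, breaking ties in a fixed order.

For privacy, fix two neighbors and replace each call to $\mathrm{Top}$ by the $\varepsilon$-DP algorithm of Lemma 1. Each summand in $U$ has absolute value at most $\min\{c,\Delta_g(s)\}$, so a modified trial is $\varepsilon$-DP. By random stopping, the modified algorithm is $3\varepsilon$-DP. There are $K/\beta$ trials in expectation, so the modification changes each output law by at most $(K/\beta)\beta'\delta/8=\beta\delta/8$. Privacy follows because $(1+e^{3\varepsilon})\beta\delta/8\le\delta$.

For accuracy, combine Lemmas 2 and 3, the Bernstein bound (A.2) with $i=1$, and the Laplace tail bound. With probability at least $1-8\beta'$, a trial satisfies

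$$F_c(x_g)\le F(0)+U\le F_c(x_g)+2w\le F(x_g)+\mathbb E(\Delta_g-c)_++2w,$$

and the last two terms sum to $O(\|\Delta_g\|_2\sigma+T_{\Delta_g}(\alpha))$. The expected number of failed trials is at most $8\beta$. The best index is never drawn with probability at most $(\beta/K)\sum_{j\ge1}(1-1/K)^j\le\beta$. Comparing its score with the smallest score proves the claim. ∎

## 5 A private parameter-free method with optimal sample complexity

We now return to convex problems. A grid of candidates would require finite ranges and introduce logarithmic factors, so we select the search radius directly.

Given a level $C>0$, define the truncated objective and its optimal values by

$$\tilde f(x;s):=\big(f(x;s)-f(0;s)\big)\mathbf 1_{\{L(s)\le C\}},\qquad\tilde F:=\mathbb E\tilde f,\qquad\Phi(r):=\min_{\mathcal X_r}\tilde F.$$

Let $\hat\Phi(r)$ be the corresponding minimum of the empirical mean of $\tilde f$ on batch 3. The marginal benefit of doubling the radius $2^z$ is the slope

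$$a_z:=\frac{\hat\Phi(2^z)-\hat\Phi(2^{z+1})}{2^z}.$$

The function $\hat\Phi$ is convex and nonincreasing, with $\hat\Phi(0)=0$ and $\hat\Phi(r)\ge-Cr$. Hence $a_z$ is nonincreasing in $z$ and lies in $[0,C]$. The drops $a_z-a_{z+1}$ therefore behave like a histogram: they are nonnegative, they sum to at most $C$, and each has sensitivity $O(C/n)$ at every scale. We select the last large drop.

Once the radius is chosen, we call a known-parameter solver. Let $d_\delta:=\min\{d,\sqrt{d\ln(2/\delta)}\}$. The next lemma follows from the localization method of [FKT20] (see also [ALT24]), and we prove it in Appendix B for completeness.

**Lemma 4.** *There are a universal constant $\phi\ge1$ and an algorithm $\mathrm{Solve}(C,\gamma,R)$ that uses one batch, returns $x\in\mathcal X_R$, and is $(\varepsilon,\delta)$-DP for all $C,\gamma,R>0$. If $n\ge16b$ and $\mathbb E[L^2\mathbf 1_{\{L\le C\}}]\le\gamma^2$, then with probability at least $1-3\beta$,*

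$$\tilde F(x)\le\Phi(R)+\phi R\Big(\gamma\sigma+\frac{Cd_\delta b}{n\varepsilon}\Big).$$

> **Algorithm 2:** Private optimization with output clipping
>
> 0. Set $\alpha=(2\kappa+d_\delta b/\varepsilon)/n$. If $\alpha\ge1$, return $(0,0)$.
> 1. *Batch 1.* Set $C=\mathrm{Level}(L,\alpha)$. If $C=0$, return $(0,0)$.
> 2. *Batch 2.* Set $\bar p=\mathrm{Mean}(\mathbf 1_{\{L>C\}},\alpha)$ and $\bar v=\mathrm{Mean}((L/C)^2\mathbf 1_{\{L\le C\}},\alpha)$. Let
> $$\gamma=C\sqrt{\bar v},\qquad\eta=\phi(\gamma\sigma+C\alpha)+C\bar p,\qquad\lambda=24\eta.$$
> 3. *Batch 3.* Deterministically compute values $V_z$ with $0\le V_z-\hat\Phi(2^z)\le C2^z/n$, and let
> $$q_z=\frac n{18C}\Big(\frac{2V_z-3V_{z+1}+V_{z+2}}{2^{z+1}}-\lambda\Big)-1.$$
> Set $\hat z=\mathrm{Top}(\{z:\underline\rho\le2^z\le\overline\rho\},q)$ and $R=\max\{2^{\hat z+2},2\underline\rho\}$. If $R=0$, return $(0,0)$.
> 4. *Batch 4.* Return $x=\mathrm{Solve}(C,\gamma,R)$ and $c=CR$.

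**Theorem 1.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. If $L_\star\le\overline\ell$ and $D_\star\le\overline\rho$, where both bounds may be infinite, then with probability at least $1-15\beta$,*

$$F_c(x)-F(x_\star)\le O\Big(\overline D\,\big(G_2\sigma+T_L(\alpha)+\alpha\underline\ell\big)\Big),\qquad\text{where}\quad\alpha=O\Big(\frac{d_\delta\ln(1/\beta)+\ln(M/\beta)}{n\varepsilon}\Big).$$

Combining Theorem 1 with (4) gives the following.

**Corollary 1.** *Fix $\beta$.*

1. *If $0<\delta\le1/N$, Algorithm 2 with both ranges equal to $[0,\infty]$ attains (3).*
2. *If $\delta=0$ and finite ranges contain $L_\star$ and $D_\star$, it attains*
$$O\Big(L_\star D_\star\Big(\frac1{\sqrt N}+\frac{d+\ln\ln(e\ell\rho)}{N\varepsilon}\Big)\Big).$$

When $\rho=\infty$, step 3 inspects infinitely many radii, so the result concerns sample complexity. When $\rho<\infty$, it needs $\log_2\rho+3$ values $V_z$, each obtainable from $O(n^2)$ steps of the projected subgradient method. The algorithm then makes $\mathrm{poly}(n,\log\rho)$ calls to value, subgradient and projection oracles. Since $M\le n/\delta$, widening the ranges never makes $\alpha$ exceed its value for $[0,\infty]$.

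**Proof outline for Theorem 1 (full proof in Appendix C).** Let $\tau:=\mathbb E[L\mathbf 1_{\{L>C\}}]$. Lemmas 2 and 3 reduce the theorem to a gap of $O((\tau+\lambda)\overline D)$. Clipping limits the harm from samples with $L>C$, which gives $F_c(x)-F(0)\le\Phi(R)+\eta R$.

The radius $R$ need not be close to $D_\star$. If it is much larger, the drop at $\hat z$ certifies that $\Phi$ still decreases at rate $\lambda/2$ at radius $R/4$. This decrease pays for $\eta R$.

If $R$ is much smaller than $D_\star$, every drop between the two is at most $2\lambda$. The slope just beyond $D_\star$ is $O(\tau+\lambda)$ because $x_\star$ is optimal. The slope at radius $2^{-j}D_\star$ is therefore $O(\tau+j\lambda)$. Summing over $j$ with weights $2^{-j}D_\star$ bounds the loss from stopping at $R$.

## 6 Lower bounds for private parameter-free optimization

Known-parameter lower bounds remain valid with clipping. As [KCH26] observe, we may take $m(x;s)=L_\star x$, and then clipping merely changes $x$. This section concerns the additional cost of unknown parameters.

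Both results use one-dimensional least absolute deviations: $\mathcal X=\mathbb R$, $s=(\xi,y)$, $m(x;s)=\xi x$ and $h(u;s)=|u-y|$, so that $L(s)=|\xi|$. Appendix D gives the proofs.

**Proposition 2 (unclipped weights).** *Let $\delta\le\varepsilon$, and let $r$ be a real number with $4\le r\le\min\{\ell,\rho\}$. For every $(\varepsilon,\delta)$-DP algorithm that returns a weight $x$, there is a distribution with $L_\star\in[1,\ell]$ and $D_\star\in[1,\rho]$ such that, with probability greater than $1/3$,*

$$F(x)-F(x_\star)\ge L_\star D_\star\min\Big\{\frac r{144N\varepsilon},\ \frac18\Big\}.$$

Returning $x=0$ always gives a gap of at most $L_\star D_\star$. Without ranges, unclipped weights therefore improve on this by at most a constant factor, for any $N$.

**Proposition 3 (arbitrary predictors).** *Let $J$ be an integer with $4^{J-1}\le\rho$, and suppose that $H:=\min\{J,\varepsilon/\delta\}\ge16$. For every $(\varepsilon,\delta)$-DP algorithm that returns a function $\psi:\mathbb R\to\mathbb R$, there is a distribution with $L_\star=1$ and $D_\star\in[1,\rho]$ such that, with probability greater than $1/2$, for all $k\in[2,\infty]$,*

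$$\mathbb E|\psi(\xi)-y|-F(x_\star)\ge\frac12G_kD_\star\min\Big\{1,\frac{\ln H}{24N\varepsilon}\Big\}^{1-1/k}.$$

For $\rho=\infty$, $\varepsilon\ge1/N$ and $0<\delta\le N^{-2}$, we can take $\ln H\ge\frac12\ln(1/\delta)$. Thus the only term by which (3) exceeds (2) is necessary. For $\delta=0$, the proposition shows that some range is necessary. It matches the $\ln\ln$ term in Corollary 1 whenever $\ell\le\rho^{O(1)}$. We do not claim optimality in $\ell$ outside this regime, or in the dependence of the privacy term on $\beta$.

## A Standard results

**Chernoff bounds.** Let $\tilde w$ be the mean of $n$ i.i.d. variables in $[0,1]$ with expectation $w$. Each of the inequalities

$$\tilde w\le2w+u/n,\qquad w\le2(\tilde w+u/n)\tag{A.1}$$

fails with probability at most $e^{-u}$.

**Bernstein's inequality for vectors** [Pin94]. Consider $n$ i.i.d. Euclidean vectors of norm at most $C$ and expected squared norm at most $\gamma^2$. The distance $\zeta$ between their mean and its expectation exceeds $\gamma\sqrt{2u/n}+4Cu/(3n)$ with probability at most $2e^{-u}$. For $\alpha\ge\sigma^2$ and $i\ge1$, taking $u=2ib$ gives

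$$\mathbb P\big(\zeta>3i(\gamma\sigma+C\alpha)\big)\le2\beta^{2i}.\tag{A.2}$$

**Private mechanisms** [DR14, BST14]. A vector in $\mathbb R^d$ of Euclidean sensitivity $\Delta$ can be released under $(\varepsilon,\delta)$-DP by adding noise of expected squared norm $O((d_\delta\Delta/\varepsilon)^2)$. One uses either Gaussian noise or the density proportional to $e^{-\varepsilon\|\cdot\|/\Delta}$. Among $K$ scores of sensitivity $\Delta$, the $\varepsilon$-DP exponential mechanism selects one within $2\Delta\ln(K/\beta)/\varepsilon$ of the best, with probability at least $1-\beta$.

**Group privacy.** If $A$ is $(\varepsilon,\delta)$-DP and $S,S'$ differ in at most $t$ entries, then

$$\mathbb P(A(S)\in E)\le e^{t\varepsilon}\big(\mathbb P(A(S')\in E)+\delta/\varepsilon\big).\tag{A.3}$$

## B Proofs of lemmas

### B.1 Proof of Lemma 1

Each noise variable has absolute value at least $\kappa/2$ with probability at most $e^{-\varepsilon\kappa/8}=\beta/(16M)$.

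If $|Z|\le M$, the list is fixed and $\mathrm{Top}$ is itself $\varepsilon$-DP. Otherwise $M\ge n/\delta$. Fix neighbors $S,S'$, and let $B$ be AboveThreshold on the fixed decreasing list of indices whose score is positive on $S$ or on $S'$. Then $B$ is $\varepsilon$-DP.

Run $B$ and $\mathrm{Top}$ on $S$ with the same noise. They disagree only if one of the at most $n$ additional indices, which have $q_z(S)\le0$, crosses the threshold. This has probability at most $(n+1)\beta/(16M)\le\beta\delta/8$. The same holds on $S'$. Part 1 follows, since $(1+e^\varepsilon)\beta\delta/8\le\delta$.

In both cases the list used by $\mathrm{Top}$ has at most $M$ entries. With probability at least $1-\beta$, all its noise variables are smaller than $\kappa/2$ in absolute value. Then a reported index has $q_z>0$, and a rejected index has $q_z<2\kappa$. Unlisted indices have $q_z\le0$. This proves part 2. ∎

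### B.2 Proof of Lemma 2

Write $T=T_W(\alpha)$ and work on the event of Lemma 1(2). If $T=0$, then $W=0$ almost surely and all scores are negative, so $C=\underline\ell$ and the claim holds. Otherwise let $t=4T/\alpha$.

For every $u\ge0$,

$$\alpha u+\mathbb E(W-u)_+\ge\alpha u+(t-u)_+\mathbb P(W>t)\ge t\min\{\alpha,\mathbb P(W>t)\}.$$

Hence $\mathbb P(W>t)\le\alpha/4$. It follows that $\mathbb E[W\mathbf 1_{\{W>t\}}]\le\alpha u+\mathbb E(W-u)_+$ for every $u\ge0$, so $\mathbb E[W\mathbf 1_{\{W>t\}}]\le T$.

We first bound $C$. By (A.1) and (5), with probability at least $1-\beta$, at most $\alpha n/2+b\le\alpha n$ samples exceed $t$. If $\hat z$ is finite, its bin holds more than $\alpha n$ samples, so one of them is at most $t$. Thus $2^{\hat z}\le2t$, and in all cases $\alpha C\le8T+\alpha\underline\ell$.

We next bound the tail. Let $p_z=\mathbb P(2^{z-1}<W\le2^z)$, and define $z_0$ by $2^{z_0-1}<t\le2^{z_0}$. Apply (A.1) to bin $z_0-j$ with $u=(j+2)b$. With probability at least $1-\sum_{j\ge0}\beta^{j+2}\ge1-\beta$,

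$$p_{z_0-j}\le2\big(N_{z_0-j}+(j+2)b\big)/n\qquad\text{for all }j\ge0.$$

The event $\{W>C\}$ is the union of the bins with $2^z>C$. Such a bin either lies above $\overline\ell$ and has probability zero, or has $N_z\le\alpha n+2\kappa\le2\alpha n$. For these bins, therefore, $p_{z_0-j}\le5(j+1)\alpha$. We conclude that

$$\mathbb E\big[W\mathbf 1_{\{W>C\}}\big]\le T+\sum_{j\ge0}2^{z_0-j}\cdot5(j+1)\alpha=T+20\alpha2^{z_0}\le161\,T.\qquad∎$$

### B.3 Proof of Lemma 3

Let $w=\mathbb EW$. With probability at least $1-3\beta$, both bounds in (A.1) hold with $u=b$, and the noise is at most $2b/(n\varepsilon)$ in absolute value. By (5), we then have $w\le2\hat w+3\alpha/8$ and $\hat w\le2w+3\alpha/16$. These imply the claim. ∎

### B.4 Proof of Lemma 4

We first obtain a bound in expectation from $n'\ge2$ samples. For $i=1,\dots,I:=\lfloor\log_2n'\rfloor$, let $n_i=\lfloor n'/2^i\rfloor$ and $\mu_i=8^i\mu$, where

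$$\mu=\frac1R\Big(\frac\gamma{\sqrt{n'}}+\frac{Cd_\delta}{n'\varepsilon}\Big).$$

Start from $x_0=0$. Let $y_i$ minimize, over $\mathcal X_R$, the mean of $\tilde f$ on $n_i$ fresh samples plus $\frac{\mu_i}2\|y-x_{i-1}\|^2$.

Write $\tilde L=L\mathbf 1_{\{L\le C\}}$. By strong convexity, replacing a sample $s$ by $s'$ moves $y_i$ by at most $(\tilde L(s)+\tilde L(s'))/(\mu_in_i)$. Deterministically compute a point within $C/(\mu_in_i)$ of $y_i$. This point has sensitivity at most $4C/(\mu_in_i)$. Release it privately and project onto $\mathcal X_R$ to obtain $x_i$. Then

$$\mathbb E\|x_i-y_i\|^2=O\big((Cd_\delta/(\varepsilon\mu_in_i))^2\big).$$

By the replace-one identity, the expected difference between the population and empirical objectives at $y_i$ is at most $\mathbb E[\tilde L(s)(\tilde L(s)+\tilde L(s'))]/(\mu_in_i)\le2\gamma^2/(\mu_in_i)$. Let $y_0$ minimize $\tilde F$ over $\mathcal X_R$. Comparing $y_i$ with $y_{i-1}$ in the $i$-th regularized objective gives

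$$\mathbb E\big[\tilde F(y_i)-\tilde F(y_{i-1})\big]\le\frac{\mu_i}2\mathbb E\|y_{i-1}-x_{i-1}\|^2+\frac{2\gamma^2}{\mu_in_i}.$$

Moreover, $\tilde F(x_I)-\tilde F(y_I)\le\gamma\|x_I-y_I\|\le\mu_I\|x_I-y_I\|^2+\gamma^2/\mu_I$, and $\mu_I\ge\mu n'$. Summing the geometric series,

$$\mathbb E\tilde F(x_I)-\Phi(R)=O\Big(\mu R^2+\frac{\gamma^2}{\mu n'}+\frac{C^2d_\delta^2}{\mu n'^2\varepsilon^2}\Big)=O(\mu R^2).$$

Now run $\lceil b\rceil$ copies on disjoint sets of $n'=\lfloor n/(2\lceil b\rceil)\rfloor$ samples each. (If $n'<2$, which cannot happen when $n\ge16b$, return $0$.) The gaps are nonnegative. By Markov's inequality, with probability at least $1-\beta$ some copy has gap at most $e$ times the bound above.

Select a copy by the exponential mechanism on the remaining samples, scoring by the empirical mean of $\tilde f$. On $\mathcal X_R$ we have $|\tilde f|\le R\tilde L$. By Bernstein's inequality and the guarantee of the mechanism, with probability at least $1-2\beta$ the selection costs $O(R\gamma\sigma+RCb/(n\varepsilon))$. Each sample enters at most one private step, which proves privacy. ∎

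### B.5 Empirical slopes bracket population slopes

**Lemma 5.** *Fix $C>0$. For each $z\in\mathbb Z$ there are a deterministic $\theta_z\ge0$ and a random $\zeta_z\ge0$ such that*

$$\Phi(t)\ge\Phi(2^z)+\theta_z(2^z-t)\quad\text{for all }t\ge0,\tag{B.1}$$

$$a_z-3\zeta_z\le\theta_z\le a_{z-1}+3\zeta_z.\tag{B.2}$$

*If $\mathbb E[L^2\mathbf 1_{\{L\le C\}}]\le\gamma^2$, then $\zeta_z$ satisfies (A.2).*

*Proof.* Let $r=2^z$, and let $y$ minimize $\tilde F$ over $\mathcal X_r$. The point $0$ is strictly feasible for the norm constraint. Hence there is $\theta_z\ge0$ such that $y$ minimizes $\tilde F+\theta_z\|\cdot\|$ over $\mathcal X$ and $\theta_z(\|y\|-r)=0$. The optimality condition and convexity of the norm give $g\in\partial\tilde F(y)$ with

$$\langle g,x-y\rangle\ge\theta_z(r-\|x\|)\qquad\text{for all }x\in\mathcal X.$$

This implies (B.1).

By [Ber73], $g=\mathbb E\,g(s)$ for a measurable selection $g(s)\in\partial\tilde f(y;s)$. This selection has norm at most $L(s)\mathbf 1_{\{L(s)\le C\}}$. Let $\hat g$ be its mean on batch 3, and let $\zeta_z=\|\hat g-g\|$, so that (A.2) applies.

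The vector $\hat g$ is a subgradient of the empirical objective at $y$. Also, $\|x-y\|\le t+r$ for $x\in\mathcal X_t$. Therefore

$$\hat\Phi(t)\ge\hat\Phi(r)+\theta_z(r-t)-\zeta_z(t+r).$$

Taking $t=2r$ and $t=r/2$ gives (B.2). ∎

## C Proof of Theorem 1

**Privacy.** Step 1 is private by Lemma 1, step 2 by composing two $(\varepsilon/2)$-DP releases, and step 4 by Lemma 4. For step 3 we check admissibility, for arbitrary outputs of steps 1 and 2.

Since $|\tilde f|\le Cr$ on $\mathcal X_r$, the value $\hat\Phi(r)$ has sensitivity at most $2Cr/n$. Thus $V_z$ has sensitivity at most $3C2^z/n$. The quantity $(2V_z-3V_{z+1}+V_{z+2})/2^{z+1}$ then has sensitivity at most $18C/n$, so $q_z$ has sensitivity at most $1$.

The same quantity is within $3C/n$ of $a_z-a_{z+1}$. Since $\lambda\ge24C\alpha\ge48C\kappa/n\ge(36\kappa+21)C/n$, we obtain

$$q_z>0\ \Rightarrow\ a_z-a_{z+1}>\lambda,\qquad\qquad q_z\le2\kappa\ \Rightarrow\ a_z-a_{z+1}\le2\lambda.\tag{C.1}$$

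The drops are nonnegative and sum to at most $C$. Hence at most $C/\lambda\le n$ scores are positive, and Lemma 1 applies. The batches are disjoint, so the whole algorithm is $(\varepsilon,\delta)$-DP.

**Steps 0–2.** We always have $F(0)-F(x_\star)\le D_\star\mathbb EL$. If $\alpha\ge1$, this is at most $D_\star T_L(\alpha)$, as required. Assume from now on that $\alpha<1$, so that $n\ge16b$ by (5).

Let $\tau=\mathbb E[L\mathbf 1_{\{L>C\}}]$ and $p=\mathbb P(L>C)$. By Lemma 2, with probability at least $1-3\beta$,

$$\alpha C+\tau\le O(T_L(\alpha))+\alpha\underline\ell.$$

If $C=0$, then $\tau=\mathbb EL$ and the theorem follows. Otherwise, Lemma 3 shows that with probability at least $1-6\beta$,

$$p\le\bar p\le4p+2\alpha,\qquad\mathbb E[L^2\mathbf 1_{\{L\le C\}}]\le\gamma^2\le4G_2^2+2\alpha C^2.$$

Using $Cp\le\tau$ and (5), we get

$$\tau+\lambda=O\big(G_2\sigma+T_L(\alpha)+\alpha\underline\ell\big).$$

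Condition on outcomes of steps 1 and 2 that satisfy these bounds. It remains to prove a gap of $O((\tau+\lambda)\overline D)$ with probability at least $1-6\beta$.

**Four events.** By Lemma 5 and $\lambda\ge24(\gamma\sigma+C\alpha)$, we have $\mathbb P(3\zeta_z>i\lambda/2)\le2\beta^{2i}$ for all $z$ and all $i\ge1$. If $\overline D>0$, define $z_\star$ by $2^{z_\star-1}<\overline D\le2^{z_\star}$. We work on the intersection of the following events.

1. The conclusion of Lemma 1(2) holds in step 3. This fails with probability at most $\beta$.
2. Every $z$ with $a_z>\lambda$ has $\theta_z>\lambda/2$. For each $z$ with $\theta_z\le\lambda/2$, (B.2) gives $\mathbb P(a_z>\lambda)\le2\beta^2$. Since $a_z$ is monotone, the events $\{a_z>\lambda\}$ are nested. Their union over these $z$ therefore also has probability at most $2\beta^2\le\beta$.
3. If $\overline D>0$, then $3\zeta_z\le(z_\star+2-z)\lambda/2$ for all $z\le z_\star+1$. This fails with probability at most $\sum_{i\ge1}2\beta^{2i}\le\beta$.
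4. If $R>0$, the conclusion of Lemma 4 holds. This fails with probability at most $3\beta$.

**The effect of clipping.** If $L(s)\le C$, then $\|m(x;s)-m(0;s)\|\le CR=c$, so the output is not clipped. If $L(s)>C$, then $f_c(x;s)-f(0;s)\le c$. Together with event 4, this gives

$$F_c(x)-F(0)\le\tilde F(x)+pCR\le\Phi(R)+\eta R.$$

The inequality is trivial when $R=0$. The function $F-F(0)-\tilde F$ is $\tau$-Lipschitz and vanishes at $0$. Hence

$$F_c(x)-F(x_\star)\le\Phi(R)+\eta R-\tilde F(x_\star)+\tau D_\star.\tag{C.2}$$

By the same Lipschitz property and the optimality of $x_\star$,

$$\tilde F(y)\ge\tilde F(x_\star)-\tau\|y-x_\star\|\qquad\text{for all }y\in\mathcal X.\tag{C.3}$$

**Case $R>8\overline D$.** Here $R>2\underline\rho$, so $\hat z$ is finite and $2^{\hat z}=R/4$. Event 1 and (C.1) give $a_{\hat z}\ge a_{\hat z}-a_{\hat z+1}>\lambda$. Event 2 then gives $\theta_{\hat z}>\lambda/2$. By (B.1),

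$$\tilde F(x_\star)\ge\Phi(D_\star)\ge\Phi(R/4)+\theta_{\hat z}(R/4-D_\star)\ge\Phi(R)+\frac{\lambda R}{16}\ge\Phi(R)+\eta R.$$

Thus (C.2) bounds the gap by $\tau D_\star$.

**Case $R\le8\overline D$.** If $\overline D=0$, then $R=0$ and the gap is zero. Otherwise let $r=2^{z_\star}\in[\overline D,2\overline D)$. The range endpoints are powers of two, $0$ or $\infty$, so $\underline\rho\le r\le\overline\rho$.

By (C.3), $\Phi(2r)\ge\tilde F(x_\star)-3\tau r\ge\Phi(r)-3\tau r$. Applying (B.1) with $z=z_\star+1$ and $t=r$ yields $\theta_{z_\star+1}\le3\tau$. By (B.2) and event 3,

$$a_{z_\star+1}\le3\tau+\lambda/2.$$

Consider any integer $z$ with $R\le2^z<r$. By the definition of $R$, all the indices $z-1,\dots,z_\star$ exceed $\hat z$ and lie in the set passed to $\mathrm{Top}$. Event 1 and (C.1) bound each of their drops by $2\lambda$. Therefore

$$\theta_z\le a_{z-1}+3\zeta_z\le a_{z_\star+1}+\tfrac52\lambda(z_\star+2-z)\le3\tau+3\lambda(z_\star+2-z).$$

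By (B.1), $\Phi(2^z)-\Phi(2^{z+1})\le\theta_z2^z$. We sum over these $z$, using the continuity of $\Phi$ at $0$ if $R=0$:

$$\Phi(R)-\Phi(r)\le r\sum_{j\ge1}2^{-j}\big(3\tau+3\lambda(j+2)\big)=r(3\tau+12\lambda).$$

This bound also holds when $R\ge r$, because $\Phi$ is nonincreasing. Finally, $\Phi(r)\le\tilde F(x_\star)$ and $\eta R\le8\eta\overline D\le\lambda\overline D$. So (C.2) gives

$$F_c(x)-F(x_\star)\le(7\tau+25\lambda)\overline D.$$

The failure probabilities sum to $3\beta+6\beta+6\beta=15\beta$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Proposition 2

Let $p=\min\{1/(18N\varepsilon),1/r\}$ and $q=pr/2$. The distribution $\mathcal P_0$ puts mass $q$ on $(1,r)$. The distribution $\mathcal P_1$ puts mass $q$ on $(1,r)$ and mass $p$ on $(r,r)$. Both put their remaining mass on $(0,0)$.

Under $\mathcal P_0$ we have $F(x)=q|x-r|$, $L_\star=1$ and $D_\star=r$. Every $x<r/2$ has gap at least $qr/2$.

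Under $\mathcal P_1$ we have $F(x)=q|x-r|+2q|x-1|$, $L_\star=r$ and $D_\star=1$. Every $x\ge r/2$ has gap at least $q(x-1)\ge qr/4$.

The two datasets can be coupled to differ in $Np$ entries in expectation. Changing one entry changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The two output laws are therefore within $3\varepsilon Np\le1/6$, and

$$\mathbb P_{\mathcal P_0}(x<r/2)+\mathbb P_{\mathcal P_1}(x\ge r/2)\ge5/6.$$

Under one of the distributions, the gap is thus at least $qr/4=L_\star D_\star\,pr/8$ with probability at least $5/12$. ∎

### D.2 Proof of Proposition 3

Let $t=(\ln H)/(4\varepsilon)$ and $p=\min\{1,t/(6N)\}$. For $0\le j<J$, let $\mathcal P_j$ put mass $p$ on $(1,4^j)$ and the rest on $(0,0)$. Then $L_\star=1$, $G_k=p^{1/k}$, $D_\star=4^j$ and $F(x_\star)=0$.

The events $E_j=\{|\psi(1)-4^j|<4^j/2\}$ are disjoint. Choose $j$ such that $E_j$ has probability at most $1/J$ on the dataset whose entries all equal $(0,0)$. By (A.3), on any dataset with at most $t$ nonzero entries,

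$$\mathbb P(E_j)\le e^{t\varepsilon}(1/J+\delta/\varepsilon)\le2H^{-3/4}\le1/4.$$

By Markov's inequality, a dataset drawn from $\mathcal P_j$ has more than $t$ nonzero entries with probability at most $1/6$. Hence $E_j$ fails with probability at least $7/12$. When it fails, the gap is at least

$$p\,|\psi(1)-4^j|\ge\tfrac12pD_\star=\tfrac12G_kD_\star\,p^{1-1/k}.\qquad∎$$
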